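# A Pairing Proof That the Mixing Method Is Better

Claude

*Autonomous unpublished manuscript*

*Foster and Vohra showed that, given two forecasters with bounded errors, their randomized Mixing Method does asymptotically at least as well as either. We prove this theorem, with its rate of convergence, by pairing each increase in the leading forecaster's advantage with the later decrease that undoes it. One inequality bounds the cost of a pair, and little of what remains unpaired costs anything. No potential function, convexity or auxiliary forecaster is used.*

Suppose that in every period one must adopt the forecast of one of two forecasters, knowing only their past errors. Foster and Vohra (1993) gave a randomized rule for this problem, the Mixing Method (MM). Their main result, Theorem 1 of that paper, says that if errors are bounded, then any excess of the average error of MM over that of the better forecaster tends to zero in probability. Their proof extends the errors to continuous time, splits an integral according to whether the mixing probability is truncated, and integrates by parts.

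Shorter proofs now follow from the theory of online learning, and the simplest we know are of two kinds. The first treats MM as dual averaging (Nesterov 2009, Abernethy et al. 2014, McMahan 2017). One introduces the potential

$$\Phi_i(x)=\max_{0\le p\le 1}\{px-i^s(p-\tfrac12)^2\},$$

where $s$ is the parameter of MM. One then identifies its derivative with the mixing probability, bounds its Taylor remainder, compares $\Phi_{i+1}$ with $\Phi_i$, telescopes, and compares $\Phi_n(x)$ with $\max(x,0)$. The second treats MM as following a perturbed or regularized leader (Hannan 1957, Kalai and Vempala 2005). One introduces a forecaster who sees one period ahead, shows by induction that this forecaster does well, accounts for the changing perturbation, and shows that MM seldom acts differently. Both kinds analyze an auxiliary object and then transfer the conclusion to MM.

We work with the excess error itself, which is a finite sum, and only regroup its terms. When the leader pulls further ahead, MM loses in proportion to the probability it gave the trailing forecaster. If the leader later gives up the same ground, MM recovers nearly all of that loss, because the passage of time only makes MM more generous to a trailer. Ground that is never given up is paid for once, and beyond a certain distance it is free.

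The gain is in what the reader must know and verify, rather than in the number of lines, since the proofs above are also short when specialized to MM. They extend to many forecasters, which we do not attempt, and the potential gives leading constants four times smaller than those of our lemma.

Pairing the crossings of an interval is an old device. It underlies the upcrossing inequality (Doob 1953). The use closest to ours is by Chakraborty and Kearns (2011), who match upward with downward price moves to compute a market maker's profit. For two forecasters, Even-Dar et al. (2008) derive lower bounds from the cost of an oscillating lead, and Harvey et al. (2020) express the excess error through the increments of the lead before applying a potential. Lewi, Kaplan and Mansour (2019) analyze a different rule on binary sequences by swapping adjacent periods. We have not seen pairing used to prove the present theorem.

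Section 1 fixes the notation. Section 2 states the theorem when MM draws a fresh random number in each period, and Section 3 when it draws only one. The proofs are in the Appendix and rely on none of the works cited.

## 1. ERRORS AND THE LEAD

Let $a_i$ and $b_i$ be the errors of forecasters $A$ and $B$ in period $i$. We assume throughout that $0\le a_i,b_i\le M$ for a constant $M$, which the decision maker need not know. Write $T(A,n)$ for the average error of $A$ over the first $n$ periods, and likewise for other forecasters. Given a third forecaster $C$, put

$$\epsilon_n=\max\bigl(0,\;T(C,n)-\min\{T(A,n),T(B,n)\}\bigr).$$

Then $C$ is *better* than $A$ and $B$, in the sense of Foster and Vohra, exactly when $\epsilon_n\to0$ in probability.

The *lead* of $A$ after $i$ periods is

$$F_i=\sum_{k=1}^{i}(b_k-a_k),\qquad F_0=0.$$

We call the move from $F_i$ to $F_{i+1}$ *step $i$*. No step is longer than $M$.

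## 2. MIXING WITH FRESH DRAWS

Fix $0<s<1$. (Foster and Vohra take $0.5\le s<1$.) In period $i+1$, MM adopts the forecast of $B$ with probability

$$Q_i=\min\left(1,\;\max\left(0,\;\frac12-\frac{F_i}{2i^s}\right)\right),$$

and otherwise that of $A$. The formula leaves the first period unspecified, so let $Q_0$ be any number in $[0,1]$. The rule is symmetric: exchanging $A$ and $B$ replaces $F_i$ by $-F_i$ and $Q_i$ by $1-Q_i$.

To carry out the rule, draw $U_i$ uniformly from $[0,1]$ and adopt $B$'s forecast if $U_i<Q_i$. We call the draws *fresh* if each $U_i$ is independent of the record consisting of the earlier draws and the errors of $A$ and $B$ through period $i+1$. The errors may be random, and may respond to the earlier choices of MM. Define

$$K_n=n^s+2M+M^2\sum_{i=1}^{n-1}i^{-s}=O(n^s+n^{1-s}).$$

**Theorem 1.** *Let the errors of $A$ and $B$ lie in $[0,M]$, and let $C$ be given by MM with $0<s<1$ and fresh draws. Then*

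$$E(\epsilon_n)\le\frac{K_n}{n}+\frac{M}{2\sqrt n}=O(n^{s-1}+n^{-s}).$$

*In particular, $C$ is better than $A$ and $B$.*

This is the rate given by Foster and Vohra. At $s=0.5$ it is $O(n^{-1/2})$. A small case shows the regrouping on which the proof rests.

**Example.** Let the lead take the values $0,2,1,3$. The expected total error of $C$ exceeds that of $A$ by $2Q_0-Q_1+2Q_2$. Sorted by the ground covered instead of by period, this is

$$\underbrace{Q_0}_{[0,1]}+\underbrace{(Q_0-Q_1)+Q_2}_{[1,2]}+\underbrace{Q_2}_{[2,3]}.$$

The term in parentheses is a pair: ground gained and then given up. The three unpaired terms cover the final lead $[0,3]$ exactly once.

## 3. MIXING WITH A SINGLE DRAW

The proof of Foster and Vohra uses one uniform variable $U$ for all periods, so MM can also be read as taking $U_i=U$ for every $i$. The same pairing covers this reading.

**Theorem 2.** *Let the errors of $A$ and $B$ lie in $[0,M]$, and let $C$ be given by MM with $0<s<1$ and a single draw $U$, independent of the error sequences. Then $E(\epsilon_n)\le K_n/n$, and $C$ is better than $A$ and $B$.*

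The original proof applies Markov's inequality to $T(C,n)-\min\{T(A,n),T(B,n)\}$, which can be negative. Both theorems here bound the mean of its positive part, as that inequality requires.

## APPENDIX

We begin with the pairing, which involves no probability.

**Lemma.** *For any errors in $[0,M]$ and any $n\ge1$,*

$$R_n:=\sum_{i=0}^{n-1}\bigl((1-Q_i)a_{i+1}+Q_ib_{i+1}\bigr)-n\min\{T(A,n),T(B,n)\}\le K_n.$$

**Proof.** By symmetry we may suppose $F_n\ge0$, so that

$$R_n=\sum_{i=0}^{n-1}Q_i(F_{i+1}-F_i).$$

The points $F_0,\dots,F_n$ cut the line into intervals, which we call cells. For each cell of length $\ell$ that it crosses, step $i$ contributes $\ell Q_i$ to $R_n$ if it goes up and $-\ell Q_i$ if it goes down. The crossings of a given cell go alternately away from $0$ and back toward it. Pair each outward crossing with the return that follows, if there is one.

*Pairs.* Let step $i$ cross a cell outward and step $j>i$ return. By symmetry it is enough to consider a cell above $0$, where the pair contributes $\ell(Q_i-Q_j)$. The two steps overlap, so $0<F_j\le F_i+2M$. Hence, for $i\ge1$,

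$$\frac{F_j}{j^s}\le\frac{F_i+2M}{i^s},\qquad\text{and so}\qquad Q_i-Q_j\le\frac{M}{i^s},$$

since truncation to $[0,1]$ preserves order and does not increase distances. For $i=0$ we have $Q_i-Q_j\le1$. The cells crossed by step $i$ have total length at most $M$, so all the pairs together contribute at most $M+M^2\sum_{i=1}^{n-1}i^{-s}$.

*Unpaired crossings.* There is one for each cell in $[0,F_n]$, and no others. If made by step $i$, it contributes $\ell Q_i\le\ell$. But $Q_i=0$ unless $F_i<n^s$, in which case the cell lies in $[0,n^s+M]$. So these crossings contribute at most $n^s+M$.

The two bounds add up to $K_n$. ∎

**Theorem 1.** *With errors in $[0,M]$, $0<s<1$ and fresh draws, $E(\epsilon_n)\le K_n/n+M/(2\sqrt n)$, and $C$ is better than $A$ and $B$.*

**Proof.** What remains is the standard passage from mean to realized error (compare Cesa-Bianchi and Lugosi 2006, Chapter 4). Let $Z_i$ be the indicator of $U_i<Q_i$. The error of $C$ in period $i+1$ is $(1-Z_i)a_{i+1}+Z_ib_{i+1}$, so the lemma gives

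$$n\epsilon_n\le K_n+|S_n|,\qquad S_n=\sum_{i=0}^{n-1}(Z_i-Q_i)(b_{i+1}-a_{i+1}).$$

Because the draws are fresh, each term of $S_n$ has mean $0$ and variance at most $M^2/4$, conditionally on the earlier terms. Thus $E(S_n^2)\le nM^2/4$ and $E|S_n|\le M\sqrt n/2$, which gives the bound. Finally, $\Pr(\epsilon_n>\delta)\le E(\epsilon_n)/\delta\to0$ for every $\delta>0$. ∎

**Theorem 2.** *With errors in $[0,M]$, $0<s<1$ and a single draw independent of the errors, $E(\epsilon_n)\le K_n/n$, and $C$ is better than $A$ and $B$.*

**Proof.** Condition on the errors. We may suppose $F_n\ge0$, exchanging $A$ with $B$ and $U$ with $1-U$ if necessary. Let $Z_i$ be the indicator of $U<Q_i$. Then $n\epsilon_n$ is the positive part of $\sum_{i=0}^{n-1}Z_i(F_{i+1}-F_i)$. Group this sum as in the lemma.

A pair whose upward step is $u$ and whose downward step is $v$ contributes $\ell(Z_u-Z_v)$. This is positive only when $Q_v\le U<Q_u$, so its positive part has mean $\ell\max(0,Q_u-Q_v)$. An unpaired crossing contributes $\ell Z_i\ge0$, with mean $\ell Q_i$. The bounds that the lemma's proof places on the individual contributions are nonnegative, so they also bound these means. The positive part of a sum is at most the sum of the positive parts, and therefore $E(n\epsilon_n)\le K_n$. Markov's inequality finishes the proof as before. ∎
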